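# Optimal uniform estimation of the oracle singular values for a normal mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orthogonally equivariant estimator of a $p\times m$ normal mean matrix ($p\le m$, independent errors of variance one) keeps the sample singular vectors and replaces the singular values. The best replacements under quadratic loss, called the oracle singular values, depend on the unknown mean. This paper determines how closely all of them can be approached at once, with no assumption on the mean. For $K\ge\log(2m)$, an explicit estimator misses none of them by more than a constant times $\{K(p+K)\}^{1/4}$, with probability at least $1-e^{-K}$. If $p\ge2$ and $K$ exceeds a constant times $\log p$, no estimator does better in the worst case, apart from the constant. When $m$ is at most a fixed power of $p$, the minimax expected error is $p^{1/4}$ up to logarithmic factors. For every equivariant estimator that only shrinks, including Tsukuma's hierarchical Bayes estimator, the worst-case expected error is at least of order $p^{1/2}$.

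*AMS subject classifications:* primary 62C20; secondary 62H12; 60B20

*Keywords:* Equivariance; Minimax lower bound; Oracle estimator; Order-preserving estimator; Shrinkage estimator; Singular value decomposition

## 1. Introduction

Let $p\le m$ and suppose that we observe
$$X=\Theta+Z,\qquad Z\sim\mathcal N_{p\times m}(0,I_p\otimes I_m),$$
where $\Theta$ is unknown. Let $X=ULV^\top$ be the singular value decomposition, with $L=\mathrm{diag}(l_1,\dots,l_p)$, $l_1>\dots>l_p>0$, and denote the columns of $U$ and $V$ by $u_i$ and $v_i$. An orthogonally equivariant estimator of $\Theta$ has the form
$$\delta=U\,\mathrm{diag}(\psi_1(L),\dots,\psi_p(L))\,V^\top. \tag{1.1}$$
Put $a_i=u_i^\top\Theta v_i$ and $\delta^{OR}=U\,\mathrm{diag}(a_1,\dots,a_p)V^\top$. The quadratic loss of (1.1) is
$$\|\delta-\Theta\|_F^2=\|\delta^{OR}-\Theta\|_F^2+\sum_{i=1}^p(\psi_i-a_i)^2 .$$
Thus $\delta^{OR}$ is the limit of all improvements that modify singular values. We call the $a_i$ the *oracle singular values*, although they need not be ordered or positive.

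Efron and Morris [10] and Stein [17] gave minimax estimators of the form (1.1), and Tsukuma [19] proposed a hierarchical Bayes one. Adapting an argument of Sheena and Takemura [16], Tsukuma also proved that
$$E[a_1\mid L]\ge\dots\ge E[a_p\mid L]\ge0, \tag{1.2}$$
and deduced that it pays to order the $\psi_i$ and take their positive parts. This raises the question of how close every $\psi_i$ can be brought to its target. We measure the distance by the operator norm
$$\Delta(\delta)=\|\delta-\delta^{OR}\|_{op},$$
which equals $\max_i|\psi_i-a_i|$ for (1.1).

For signals of fixed rank, the oracle was studied by Shabalin and Nobel [15], Gavish and Donoho [11] and Ding [8]. Asymptotic formulas for large rank were obtained by Bun et al. [4], Troiani et al. [18] and Pourkamali and Macris [14]. The last paper bounds the error of a smoothed trace identity when the normalized signal and $m/p$ are bounded. The closest results on individual overlaps are those of Cipolloni et al. [6], for the bulk of deformed Wigner matrices, and Lin and Pan [12], for sample covariance matrices under spectral regularity conditions. Choi et al. [5] gave conditional confidence intervals for the $a_i$, and Matsuda [13] proved an oracle inequality relative to linear estimators. To our knowledge, the accuracy attainable uniformly in $i$ and $\Theta$ has not been determined.

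We show that, at confidence level $1-e^{-K}$, this accuracy is
$$\varepsilon(K)=\{K(p+K)\}^{1/4}$$
up to absolute constants, whenever $p\ge2$ and $K$ exceeds a constant times $\log m$. The exponent comes from a counterpart of (1.2). Oracle values at sample singular values a small distance $d$ apart differ by at most about $(pd)^{1/3}$, apart from fluctuations, and this bound can be attained. Exchanging two such values changes the log-likelihood by about $d(pd)^{1/3}$. Setting this equal to $K$ gives a difference $(pK)^{1/4}$.

Section 2 proves the counterpart of (1.2) and constructs the estimator. The proof uses two moment bounds for the characteristic polynomial and needs no local law. Section 3 proves the lower bounds. Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $N=m+p$.

## 2. Estimation of the oracle singular values

### 2.1. Characterization of the oracle singular values

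Define
$$P(z)=z^{m-p}\prod_{j=1}^p(z^2-l_j^2),\qquad T=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_p&0\\0&-I_m\end{pmatrix}.$$
For real $q,\beta$ and $\sigma_1,\sigma_2\ge0$, let $A=qI-\beta J-T$ and $\Sigma=\mathrm{diag}(\sigma_1I_p,\sigma_2I_m)$. Since $JT+TJ=0$,
$$M=M(q,\beta,\sigma_1,\sigma_2):=A^2+\Sigma=(qI-T)^2-2q\beta J+\beta^2I+\Sigma. \tag{2.1}$$
We will approximate $\log|P|$ by the nonrandom function $G$ given by
$$F(q)=\max_{\beta,\sigma_1,\sigma_2}\Big\{\tfrac12\log\det M-\beta^2-\tfrac12(\sigma_1+\sigma_2)\Big\},\qquad G(x)=\min_q\{F(q)+(x-q)^2\}.$$
The maximum is attained, because the expression in braces tends to $-\infty$ at infinity. Put
$$\omega(t)=t^2+p^{1/3}|t|^{4/3}.$$

**Lemma 2.1.** *The functions $F$ and $G$ are even and $2N$-Lipschitz. The minimizer $q(x)$ defining $G(x)$ is unique, $|x-q(x)|\le N$, and*
$$F(q)+(x-q)^2\ge G(x)+c\min(h^2,h^4/p),\qquad h=q-q(x). \tag{2.2}$$
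*The odd function $\phi(x)=2q(x)-x$ satisfies, for $t\ne0$,*
$$|G(x+t)-G(x)-(x-\phi(x))t|\le C\omega(t),\qquad |\phi(x+t)-\phi(x)|\le C\omega(t)/|t|. \tag{2.3}$$

**Proof.** Evenness follows on conjugating $M$ by $J$ and changing the signs of $q$ and $\beta$.

Fix $q$ and a maximizer $(\beta,\sigma_1,\sigma_2)$. The first-order conditions in $\sigma_k$ say that each diagonal block of $M^{-1}$ has trace at most one, with equality if the corresponding $\sigma_k$ is positive. The condition in $\beta$ is $2\beta=-\mathrm{tr}(M^{-1}JA)$. As $A^2\preceq M$ and $\Sigma\preceq M$, we get
$$\mathrm{tr}\,M^{-1}\le2,\qquad \sigma_1+\sigma_2=\mathrm{tr}(\Sigma M^{-1})\le N,\qquad|\beta|\le N. \tag{2.4}$$
In particular $M\succeq I/2$, so $\pm2A\preceq A^2+I\preceq3M$ and $(A+hI)^2+\Sigma\succeq(1-3|h|)M$. Hence $F(q+h)\ge F(q)+\frac N2\log(1-3|h|)$ for $|h|<1/3$. The Lipschitz bounds and $|x-q(x)|\le N$ follow.

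The main step is the inequality
$$F(q+h)+F(q-h)-2F(q)+2h^2\ge\tfrac1{32}\min(h^2,h^4/p). \tag{2.5}$$
At $q\pm h$, use the same $\beta$ and add $h^2/2$ to each $\sigma_k$. The resulting matrices are $M_\pm=B\pm2hA$, where $B=M+\kappa I$ and $\kappa=3h^2/2$. From $B\succeq A^2+\kappa I$ we obtain
$$AB^{-1}A\preceq I-\kappa(A^2+\kappa I)^{-1}\preceq I-\kappa B^{-1}=MB^{-1}.$$
Let $y_1,\dots,y_N$ be the eigenvalues of $h^2M^{-1}$. Then
$$\det M_+\det M_-=\det B\,\det(B-4h^2AB^{-1}A)\ge(\det M)^2\prod_k\big(1-y_k+\tfrac94y_k^2\big).$$
Differentiation shows that $\log(1-y+\frac94y^2)\ge-y+\chi(y)$, where $\chi(y)=\int_0^y\min(s,1)\,ds$ is convex. So the left side of (2.5) is at least
$$h^2-\tfrac12\sum_ky_k+\tfrac12\sum_k\chi(y_k).$$
By (2.4), $\sum y_k\le2h^2$. The matrix $M$ acts as a scalar on $\{(0,v):\Theta v=0\}$, which accounts for $m-p$ of the $y_k$. Their sum is at most $h^2$, by the trace bound on the lower block. If the other $2p$ values sum to at most $h^2/2$, the display is at least $h^2/4$. Otherwise it is at least $p\chi(h^2/(4p))$, by convexity. This proves (2.5).

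The left side of (2.5) is the second difference of $q\mapsto F(q)+(x-q)^2$. Using the points $q(x)$, $q(x)+h/2$ and $q(x)+h$ gives (2.2) and uniqueness. Consequently
$$\min_h\{c\min(h^2,h^4/p)-2th\}\le G(x+t)-G(x)-2(x-q(x))t-t^2\le0,$$
which is the first part of (2.3). Adding (2.2) at $x$ and at $x+t$ gives $th\ge c\min(h^2,h^4/p)$ for $h=q(x+t)-q(x)$. This yields the second part. ■

The next lemma uses a standard duality for moments of characteristic polynomials (compare Brézin and Hikami [3]), which we derive in the form needed.

**Lemma 2.2.** *For real $x,y,q$ and $0<\tau<1$,*
$$E|P(x+\mathrm iy)|^2\le\tau^{-6}e^{2(x-q)^2+2y^2/\tau}\sup_{\beta,\ \sigma\ge0}\Big\{\det M(q,\beta,\sigma,\sigma)\,e^{-2(1-\tau)(\beta^2+\sigma)}\Big\}. \tag{2.6}$$
*Moreover, $E[P(x)^2]\le CN^6e^{2G(x)}$.*

**Proof.** For complex antisymmetric $4\times4$ matrices $B_1,B_2$, let $\Pi(B_1,B_2;X)$ be the Pfaffian of
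$$D(B_1,B_2;X)=\begin{pmatrix}B_1\otimes I_p&I_4\otimes X\\-I_4\otimes X^\top&B_2\otimes I_m\end{pmatrix}.$$
Take vectors $\xi_1,\dots,\xi_4$ of length $p$ and $\zeta_1,\dots,\zeta_4$ of length $m$ whose entries generate an exterior algebra. Then $\Pi$ is the top coefficient of
$$\exp\Big\{\sum_{j<k}\big[(B_1)_{jk}\,\xi_j^\top\xi_k+(B_2)_{jk}\,\zeta_j^\top\zeta_k\big]+\sum_j\xi_j^\top X\zeta_j\Big\}.$$
Averaging over $Z$ replaces $X$ by $\Theta$ and produces the factor $\exp\{-\sum_{j<k}(\xi_j^\top\xi_k)(\zeta_j^\top\zeta_k)\}$. The same factor arises from replacing $(B_1,B_2)$ by $(B_1+Q,B_2-\bar Q)$ and averaging over an antisymmetric $Q$ whose six upper entries are independent with complex density $\pi^{-1}e^{-|\cdot|^2}$.

Let $z=x+\mathrm iy$, let $\Omega_z$ be block diagonal with blocks $z\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\bar z\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and put $\Omega=\Omega_1$. The singular value decomposition gives $\det D(\Omega_z,\Omega_z;X)=|P(z)|^4$. So $\Pi(\Omega_z,\Omega_z;X)=\pm|P(z)|^2$ as polynomials in $X$, and
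$$E|P(z)|^2=\pm E\,\Pi(\Omega_z+Q,\Omega_z-\bar Q;\Theta).$$
For a polynomial $f$ and a complex number $b$,
$$Ef(Q_{jk}+b,\bar Q_{jk}-b)=E\big[f(Q_{jk},\bar Q_{jk})\,e^{b(\bar Q_{jk}-Q_{jk})+b^2}\big].$$
Apply this to $Q_{12}$ with $b=z-q$ and to $Q_{34}$ with $b=\bar z-q$. With $B_1=q\Omega+Q$ and $B_2=q\Omega-\bar Q$, we get
$$E|P(z)|^2\le e^{2(x-q)^2}E\big[|\Pi(B_1,B_2;\Theta)|\,e^{2y\,\mathrm{Im}(Q_{12}-Q_{34})}\big].$$

Write $D=D(B_1,B_2;\Theta)$. Since $B_1^*-B_2=-2q\Omega$, conjugating $D^*D$ by $\mathrm{diag}(\Omega\otimes I_p,I)$ makes its upper right block $-2qI_4\otimes\Theta$. Partition the result according to the index in $\{1,\dots,4\}$. The average of the four diagonal blocks is
$$\begin{pmatrix}\frac14\|B_1\|_F^2I_p+\Theta\Theta^\top&-2q\Theta\\-2q\Theta^\top&\frac14\|B_2\|_F^2I_m+\Theta^\top\Theta\end{pmatrix}=M(q,\beta,\sigma,\sigma),$$
where $\beta=-\frac14\mathrm{Re}\,\mathrm{tr}(\Omega^\top Q)$ and $\sigma=\frac14\|Q\|_F^2-\beta^2\ge0$. Fischer's inequality and concavity of $\log\det$ give $|\Pi|^4=\det(D^*D)\le(\det M)^4$. The density of $Q$ is $\pi^{-6}e^{-2(\beta^2+\sigma)}$. After extracting the supremum in (2.6), the remaining Gaussian integral equals $\tau^{-6}e^{2y^2/\tau}$. This proves (2.6).

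Finally, multiply both $\beta$ and $\beta^2+\sigma$ by $1-\tau$. This keeps $\sigma\ge0$, and by (2.1) the new matrix is at least $(1-\tau)M$. The supremum in (2.6) is therefore at most $(1-\tau)^{-N}e^{2F(q)}$. Take $y=0$, $q=q(x)$ and $\tau=1/(N+1)$. ■

For a bound in the other direction we split off one singular triple, in the manner of Edelman et al. [9].

**Lemma 2.3.** *For real $t$ and measurable $f\ge0$,*
$$E\sum_{i=1}^p\frac{l_if(l_i)}{|P'(l_i)|}e^{-t(l_i-a_i)-t^2/2}\le CN^4\int_0^\infty f(x)(1+|x+t|)e^{-G(x+t)}\,dx .$$

**Proof.** Write $X=xuv^\top+Y$, with $x>0$, unit vectors $u,v$, $u^\top Y=0$ and $Yv=0$. Each singular value $x=l_i$ gives two such representations, and the Jacobian is
$$l_i^{m-p}\prod_{j\ne i}|l_i^2-l_j^2|=|P'(l_i)|/(2l_i).$$
It cancels the weight, so $Y$ can be integrated out. With $a=u^\top\Theta v$ and surface measures $du,dv$, the left side is an absolute constant times $\int_0^\infty f(x)\mathcal B(x+t)\,dx$, where
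$$\mathcal B(y)=(2\pi)^{-N/2}\iint\exp\big\{-\tfrac12(y-a)^2+a^2-\tfrac12|\Theta v|^2-\tfrac12|\Theta^\top u|^2\big\}\,du\,dv .$$
Put $w=(u,v)$. Completing a square gives
$$\mathcal B(y)=\sqrt{2/\pi}\int e^{-(y-q)^2}\mathcal Z(q)\,dq,\qquad\mathcal Z(q)=(2\pi)^{-N/2}\iint e^{-|(qI-T)w|^2/2}\,du\,dv .$$

Take $M$ at a maximizer for $F(q)$, and write $\|w\|_M^2=w^\top Mw$. Since $w^\top Jw=0$, (2.1) gives
$$\|w\|_M^2=|(qI-T)w|^2+2\beta^2+\sigma_1+\sigma_2 .$$
Also $|\Theta v|\le\|w\|_M+|q-\beta|$. So (2.4) implies $\|(0,v)\|_M\le\|w\|_M+b$, where $b=2|q|+3N$.

Restrict two radii by $1-\frac1N\le s_1\le1-\frac1{2N}$ and $0\le s_2-s_1\le\frac1{2Nb}$. Then $s_2\le1-\frac1{4N}$ and $s_1^{p-1}s_2^{m-1}\ge e^{-1}$. Furthermore,
$$\|(s_1u,s_2v)\|_M^2\le\big(s_2\|w\|_M+\tfrac1{2N}\big)^2\le\|w\|_M^2+1 .$$
Keeping only these radii in the Gaussian integral for $(\det M)^{-1/2}$ gives
$$(\det M)^{-1/2}\ge\frac{c}{N^2b}(2\pi)^{-N/2}\iint e^{-\|w\|_M^2/2}\,du\,dv .$$
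Hence $\mathcal Z(q)\le CN^2(|q|+N)e^{-F(q)}$. Integrating with the help of (2.2) and $|y-q(y)|\le N$ yields $\mathcal B(y)\le CN^4(1+|y|)e^{-G(y)}$. ■

For the rest of this section, fix $K\ge\log(2m)$ and put $\eta=K/\varepsilon(K)$. Note that
$$\eta\ge cp^{-1/4},\qquad\eta^2\le K,\qquad\omega(\eta)\le2K .$$

**Proposition 2.1.** *For every $\Theta$ and $s\ge K$, with probability at least $1-e^{-s}$ the following hold for all $i$:*
$$\log|P(x)|\le G(x)+Cs\quad\text{for all real }x\text{ with }|x-l_i|\le N+2\eta, \tag{2.7}$$
$$\big|\log|P'(l_i)|-G(l_i)\big|\le Cs, \tag{2.8}$$
$$|a_i-\phi(l_i)|\le Cs/\eta . \tag{2.9}$$

**Proof.** Fixed powers of $N$, $\eta$ and $1/\eta$ are at most $e^{Cs}$. We discard six events, each of probability at most $e^{-s}/6$.

By Markov's inequality we may assume $\|Z\|_F\le e^{Cs}$. All points considered in (2.7) then lie within $e^{Cs}$ of a singular value of $\Theta$. So they lie in a nonrandom set $\mathcal X$ which is a union of at most $e^{Cs}$ intervals of length $1/N$.

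We may also assume $l_p\ge e^{-Cs}$. Indeed, $\mathrm{tr}(XX^\top)^{-1}$ is the sum of the inverse squared distances from each row of $X$ to the span of the others. This gives $\Pr(l_p\le x)\le p^{3/2}x$.

By Lemma 2.2 we may assume $\int_{\mathcal X}P^2e^{-2G}\le e^{Cs}$. On each of the intervals, $G$ varies by at most two. The Markov and Nikolskii inequalities for polynomials of degree $N$ [7, Chapter 4] bound the maximum of $P^2+P'^2$ there by $CN^C$ times the integral of $P^2$. This proves (2.7) and the upper bound in (2.8).

Apply Lemma 2.3 for $t=0,\pm\eta$, with $f(x)=1_{\mathcal X}(x)e^{G(x+t)}/(1+|x+t|)$. Outside three further events, and using $l_p\ge e^{-Cs}$, we have for all $i$
$$\log|P'(l_i)|+t(l_i-a_i)+t^2/2\ge G(l_i+t)-Cs .$$
The case $t=0$ completes (2.8). For $t=\pm\eta$, (2.8) and (2.3) give $t\{\phi(l_i)-a_i\}\ge-Cs$, which is (2.9). ■

### 2.2. A uniformly accurate estimator

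By (2.3) and (2.9), it remains to estimate the slope of $G$ at $l_i$. Define $\delta^K$ by (1.1), using the first applicable rule below.

(a) If $l_i\le4\eta$, let $\psi_i=0$.

(b) If $\eta\le|l_j-l_i|\le4\eta$ for some $j$, take the least such $j$ and let
$$\psi_i=l_i-\frac{\log|P'(l_j)|-\log|P'(l_i)|}{l_j-l_i}.$$

(c) Otherwise let
$$\psi_i=l_i-\frac{m-p}{l_i}-\sum_{j}\frac1{l_i+l_j}-\sum_{j:\,|l_j-l_i|>4\eta}\frac1{l_i-l_j}.$$

Rule (c) is essentially the formula suggested by Stein's unbiased risk estimate [17], with the nearby terms deleted.

**Proposition 2.2.** *Let $K\ge\log(2m)$. For every $\Theta$ and $s\ge K$,*
$$\Pr\{\Delta(\delta^K)>C(s/K)\,\varepsilon(K)\}\le e^{-s}.$$
*In particular, $\sup_\Theta E\Delta(\delta^K)\le C\varepsilon(K)$.*

**Proof.** Work on the event of Proposition 2.1 and write $l=l_i$. It suffices to show $|\psi_i-\phi(l)|\le Cs/\eta$. In case (a) this follows from (2.3) and $\phi(0)=0$. In case (b) it follows from (2.3) and (2.8).

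In case (c), call $l_j$ *near* if $|l_j-l|<\eta$ and *far* if $|l_j-l|>4\eta$. Every singular value is of one of these types. Write $P(x)=P_1(x)\prod_{\rm near}(x-l_j)$, so that $\psi_i=l-P_1'(l)/P_1(l)$. All zeros of $P_1$ are more than $4\eta$ away from $l$. Counting zeros with multiplicity, we claim that
$$S:=\sum_{P_1(z)=0}(l-z)^{-2}\le Cs/\eta^2. \tag{2.10}$$

Let $d$ be the distance from $l$ to the closest far value, with $d=\infty$ if there is none. Let $S_d$ be the part of $S$ with $|l-z|\ge d$. If $d\ge\sqrt N$, then $S_d\le1$.

Otherwise let $y$ be the closest far value, and let $y'$ be the near value adjacent to it. Let $x_0$ be their midpoint and $g=|y-y'|\in[3d/4,d]$. No zero of $P$ lies between $y$ and $y'$. With the product taken over the other zeros of $P$, we therefore have
$$\frac{P(x_0)^2}{|P'(y)P'(y')|}=\frac{g^2}{16}\prod_{z\ne y,y'}\Big(1-\frac{g^2}{4(x_0-z)^2}\Big)^{-1}\ge\frac{g^2}{16}\exp\Big\{\frac{g^2}{16}(S_d-d^{-2})\Big\}.$$
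By (2.3), (2.7) and (2.8), the logarithm of the left side is at most $C\{\omega(d)+s\}$. Since $\omega(d)/d^2$ decreases in $d$, we obtain $S_d\le Cs/\eta^2$.

If $d\le l$, then $S=S_d$. If $d>l\ge\sqrt N$, then $S\le1$. In the remaining case, $l<\sqrt N$ and all far values exceed $2l$. Let $k$ be $m-p$ plus the number of near values, so that $S\le S_d+k/l^2$. We compare $|P(3l/2)|$ with $|P'(l)|$ factor by factor:

- each near value other than $l$ contributes a ratio of at least one;
- each of the $k$ zeros at the origin or at the negatives of near values contributes at least $11/9$;
- each far pair $\pm l_j$ contributes $1-\frac{5l^2}{4(l_j^2-l^2)}\ge\exp\{-\frac{5l^2}{2(l_j-l)^2}\}$.

Thus
$$\log\frac l2+k\log\frac{11}9-\frac52l^2S_d\le G(3l/2)-G(l)+Cs\le C\{\omega(l)+s\},$$
where the last step uses (2.3) at $x=0$. Hence $k/l^2\le Cs/\eta^2$, and (2.10) follows.

Now take $t=\pm2\eta$. For near $l_j$ we have $|l+t-l_j|\ge|l-l_j|$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ on the other factors gives
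$$\log|P(l+t)|-\log|P'(l)|\ge\log(2\eta)+t(l-\psi_i)-t^2S .$$
The left side is at most $t\{l-\phi(l)\}+Cs$, by (2.3), (2.7) and (2.8). By (2.10), $t\{\phi(l)-\psi_i\}\le Cs$ for both signs of $t$, as required. Integration over $s$ gives the bound on the expectation. ■

**Corollary 2.1.** *Let $K\ge\log(2m)$.*

(i) *Sort the $\psi_i$ of $\delta^K$ in decreasing order and take positive parts. The resulting order-preserving estimator also satisfies $\sup_\Theta E\Delta\le C\varepsilon(K)$.*

(ii) *If $\delta^\pi$ is the posterior mean for any proper orthogonally invariant prior $\pi$, then $E\|\delta^K-\delta^\pi\|_{op}\le C\varepsilon(K)$ under the marginal law of $X$.*

**Proof.** Put $\bar a=E[a\mid L]$. Jensen's inequality gives $E\|\psi-\bar a\|_\infty\le E\|\psi-a\|_\infty$. The modification in (i) is nonexpansive in the maximum norm, and it fixes $\bar a$ by (1.2). It therefore multiplies the expected error by at most three. For (ii), $\delta^\pi$ is equivariant, so its diagonal values are $u_i^\top\delta^\pi v_i=E[a_i\mid X]$. Apply Jensen's inequality again. ■

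## 3. Limits of improvement

### 3.1. General results

The joint density of $(L,U,V)$, relative to Lebesgue measure and the invariant measures for $U$ and $V$, is
$$\text{(a function of }L)\times\exp\Big(\sum_kl_ka_k\Big); \tag{3.1}$$
see [19, Section 3.1]. The transposition used there to prove (1.2) also yields a lower bound.

**Lemma 3.1.** *Let $d,s,s'>0$. Suppose that for some $\Theta$, and some indices $i\ne j$ chosen as functions of $L$, the event*
$$|l_i-l_j|\le d,\qquad s\le|a_i-a_j|\le s' \tag{3.2}$$
*has probability at least $1/2$. Then every estimator $\delta$, equivariant or not, satisfies*
$$\sup_\Theta\Pr\{\Delta(\delta)\ge s/2\}\ge\tfrac14e^{-ds'},\qquad\sup_\Theta E\Delta(\delta)\ge c\min(s,1/d).$$

**Proof.** Apply $\delta$ to $X'=O_1XO_2$, where $O_1,O_2$ are independent Haar orthogonal matrices, independent of $X$. Given these matrices, $X'$ is an observation with mean $O_1\Theta O_2$, and it has the same $L$ and $a$ as $X$.

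Let $\psi_k$ be the diagonal entries of $\delta(X')$ in the singular bases of $X'$. The error is at least $\max_k|\psi_k-a_k|$. Given $L$, the vector $\psi$ is independent of $(U,V)$, so we may condition on $L$ and $\psi$.

Interchanging columns $i$ and $j$ in both $U$ and $V$ preserves (3.2). On that event it changes (3.1) by a factor of at most $e^{ds'}$. At most one of the two configurations has error less than $s/2$. This proves the first bound.

For the second, rotate these two columns of $U$ and of $V$ through a common angle. Along an orbit, $a_i+a_j$ and the other $a_k$ are constant, while $a_i-a_j=b\cos\vartheta$ with $b\ge0$ constant. Given the orbit, $\vartheta$ has density proportional to $\exp\{\frac12b(l_i-l_j)\cos\vartheta\}$. This density is at most $C(1+b|l_i-l_j|)^{1/2}$.

An error of at most $x$ confines $\cos\vartheta$ to an interval of length $4x/b$, and hence $\vartheta$ to a set of length $C(x/b)^{1/2}$. With probability at least $1/2$ we have $b\ge s$ and $|l_i-l_j|\le d$. In that case the conditional probability of such an error is at most $C\{x(1/s+d)\}^{1/2}$. Take $x=c\min(s,1/d)$. ■

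Our examples have large singular values clustered around a common level. Let $k\le p$, let $\Gamma$ be a $k\times k$ diagonal matrix, and let $\Theta_t$ have upper left block $tI_k+\Gamma$ and zeros elsewhere. With $Z_0$ the corresponding block of $Z$, put
$$W=(Z_0+Z_0^\top)/2,\qquad H=\Gamma+W.$$
Let $\lambda_1>\dots>\lambda_k$ be the eigenvalues of $H$, with unit eigenvectors $e_i$, and put $b_i=e_i^\top\Gamma e_i$.

**Lemma 3.2.** *For $X=\Theta_t+Z$ and $i\le k$, almost surely $l_i-t\to\lambda_i$ and $a_i-t\to b_i$ as $t\to\infty$.*

**Proof.** We have $XX^\top/t^2=\mathrm{diag}(I_k,0)+t^{-1}B+O(t^{-2})$, where the upper left block of $B$ is $2H$. The eigenvalues of $H$ are almost surely simple. First-order perturbation theory gives $l_i-t\to\lambda_i$ and, with suitable signs, $u_i\to(e_i,0)$. Then $v_i=X^\top u_i/l_i\to(e_i,0)$, and $a_i-t=l_i-t-u_i^\top Zv_i\to b_i$. ■

### 3.2. Minimax lower bounds

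We first consider estimators that only shrink.

**Proposition 3.1.** *If $\delta$ has the form (1.1) with $\psi_p(L)\le l_p$, then $\sup_\Theta E\Delta(\delta)\ge c\sqrt{p-1}$.*

**Proof.** Take $k=p$ and $\Gamma=0$. Then $\Delta(\delta)\ge(a_p-l_p)_+\to(-\lambda_p)_+$. By symmetry, $E(-\lambda_p)=\frac12E(\lambda_1-\lambda_p)$. This is at least $E(\sum_{j\ge2}W_{j1}^2)^{1/2}\ge c\sqrt{p-1}$. Apply Fatou's lemma. ■

This covers the Efron–Morris and Stein estimators for $m>p$. It also covers Tsukuma's hierarchical Bayes estimator with any orthogonally invariant second stage prior, since that estimator is $(I_p-E[\Lambda\mid X])X$ with $\Lambda\succeq0$. Sorting, isotonic regression and taking positive parts all preserve the condition $\psi_p\le l_p$.

For unrestricted estimators, we use the two-level mean at which a gap in the spectrum is about to open. This example is classical in random matrix theory (Brézin and Hikami [2]), as is the cube-root behavior of the limiting density (Biane [1]). We need the following finite-sample statement, proved in Section 3.3.

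**Lemma 3.3.** *There are absolute constants $c_1,C_1,C_2>0$ with the following property. Let*
$$\Gamma=\sqrt n\,\mathrm{diag}(I_n,-I_n),\qquad C_1\log(4n)\le w\le c_1n,\qquad r=w^{3/4}n^{-1/4}.$$
*Then there are indices $i\ne j$, locally constant as functions of $\lambda$ outside a null set, such that with probability at least $3/4$,*
$$|\lambda_i-\lambda_j|\le C_2r,\qquad w/r\le|b_i-b_j|\le C_2w/r .$$

**Proposition 3.2.** *There are absolute constants $c,C_0>0$ such that, for $2\le p\le m$ and every estimator $\delta$,*
$$\sup_\Theta\Pr\{\Delta(\delta)\ge c\,\varepsilon(K)\}>e^{-K}\quad\text{for all }K\ge C_0\log p,$$
*and*
$$\sup_\Theta E\Delta(\delta)\ge c\,p^{1/4}(\log p)^{-3/4}.$$

**Proof.** Put $n=\lfloor p/2\rfloor$. By Lemmas 3.2 and 3.3, for every allowed $w$ and large $t$, the hypothesis of Lemma 3.1 holds with
$$d=2C_2r,\qquad s=\frac w{2r}=\frac{(nw)^{1/4}}2,\qquad s'=\frac{2C_2w}r. \tag{3.3}$$

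For a second example, take $k=2$ and $\Gamma=\mathrm{diag}(\gamma,-\gamma)$. If $\gamma$ exceeds an absolute constant, then $\|W\|_{op}\le\gamma/5$ with probability at least $3/4$. Since $|b_i-\lambda_i|\le\|W\|_{op}$, for large $t$ the hypothesis also holds with
$$d=s'=3\gamma,\qquad s=\gamma. \tag{3.4}$$

Set $w=K/(8C_2^2)$. For large $C_0$, we have $w\ge C_1\log(4n)$. If $w\le c_1n$, use (3.3). Otherwise $K\ge cp$, and we use (3.4) with $\gamma=\sqrt K/5$. In both cases $ds'\le K/2$ and $s\ge c\,\varepsilon(K)$. The first assertion follows from $\frac14e^{-K/2}>e^{-K}$.

For the second assertion, use (3.3) with $w=C_1\log(4n)$ when this is allowed. Otherwise $p$ is bounded, and (3.4) with a fixed $\gamma$ suffices. ■

Propositions 2.2 and 3.2 together give the following.

**Corollary 3.1.** *Let $2\le p\le m$.*

(i) *For $K\ge\max\{\log(2m),C_0\log p\}$, the infimum of the numbers $x$ for which some estimator satisfies $\sup_\Theta\Pr\{\Delta(\delta)>x\}\le e^{-K}$ lies between $c\,\varepsilon(K)$ and $C\varepsilon(K)$.*

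(ii) *The minimax expected error satisfies*
$$\frac{c\,p^{1/4}}{(\log p)^{3/4}}\le\inf_\delta\sup_\Theta E\Delta(\delta)\le C\big\{(p\log m)^{1/4}+(\log m)^{1/2}\big\}.$$

A logarithmic gap remains in (ii). The lower bounds concern $a_i$ itself, and we do not know whether they also hold for $E[a_i\mid L]$. We make no claim that $\delta^K$ is admissible or exactly minimax under quadratic loss.

### 3.3. Proofs

**Proof of Lemma 3.3.** Put $P_0(z)=\det(zI-H)$, $\kappa=\log(4n)$ and $\rho(y)=n^{1/3}y^{4/3}$, so that $\rho(r)=w$. We take $C_1\ge1$ large and $c_1$ small. The scales used below are then fixed multiples of $r$ lying in $[n^{-1/4},\sqrt n/8]$.

*Step 1: the limit of Section 2.* The law of $H$ does not involve $p$ or $m$. So we may apply Section 2 with $p=m=2n$ and $\Theta=tI+\Gamma$, and let $t\to\infty$. Then $P(t+z)/(2t)^p\to P_0(z)$, and likewise for derivatives. Splitting $M$ into $2\times2$ blocks gives, locally uniformly,
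$$\frac{\det M(t+q,\beta,\sigma_1,\sigma_2)}{(2t)^{2p}}\to\{(n+q^2+\sigma)^2-4nq^2\}^n,\qquad\sigma=\frac{\sigma_1+\sigma_2}2 .$$
For bounded $q$ and $t\ge1$, the left side is dominated by a fixed polynomial in $|\beta|,\sigma_1,\sigma_2$. Hence the suprema in the definition of $F$ and in (2.6) converge. In particular, $F(t+q)-p\log(2t)$ converges locally uniformly to
$$F_0(q)=\max_{\sigma\ge0}\Big[\frac n2\log\{(n+q^2+\sigma)^2-4nq^2\}-\sigma\Big].$$

Define $G_0,q_0,\phi_0$ from $F_0$ as before. Inequality (2.5), and therefore (2.2) and (2.3), hold for these functions. By uniqueness and $|x-q(x)|\le N$, we have $\phi(t+x)-t\to\phi_0(x)$ locally uniformly.

With probability at least $1-1/(4n)$, the event of Proposition 2.1 for $K=s=\kappa$ occurs for infinitely many integers $t$. On that event, for all $i$,
$$\log|P_0'(\lambda_i)|\ge G_0(\lambda_i)-C\kappa,\qquad|b_i-\phi_0(\lambda_i)|\le C(n\kappa)^{1/4}. \tag{3.5}$$
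Lemma 2.2 and Fatou's lemma give $E[P_0(x)^2]\le Cn^6e^{2G_0(x)}$. With $x=q=t$ in (2.6) and $\tau\le1/2$, they also give
$$E|P_0(\mathrm iy)|^2\le\tau^{-6}e^{2y^2/\tau}\sup_{\sigma\ge0}(n+\sigma)^{2n}e^{-2(1-\tau)\sigma}\le\tau^{-6}n^{2n}e^{2y^2/\tau+2n\tau^2}. \tag{3.6}$$

*Step 2: growth on the imaginary axis.* Let $h(y)=\log|P_0(\mathrm iy)|-n\log n$. Taking $\tau=(y^2/n)^{1/3}$ in (3.6) shows that $h(y)\le3\rho(y)$, except with probability at most $n^3e^{-2\rho(y)}$.

For a lower bound, let $\bar P=EP_0$. The off-diagonal entries of $W$ have variance $1/2$, so expanding the determinant gives
$$\bar P(z)=E\{(z+\mathrm i\xi)^2-n\}^n,\qquad\xi\sim\mathcal N(0,1/2).$$
Therefore
$$\frac{|\bar P(\mathrm iy)|}{n^n}=\frac1{\sqrt\pi}\int\Big(1+\frac{v^2}n\Big)^ne^{-(v-y)^2}dv\ge\frac1{\sqrt\pi}\int e^{2vy-y^2-v^4/(2n)}dv\ge c\,e^{\rho(y)/4}.$$
The last step keeps only $\frac12(ny)^{1/3}\le v\le(ny)^{1/3}$.

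Both $\bar P$ and $P_0$ are monic of degree $2n$, and $|\bar P(x)|\le Cn^3e^{G_0(x)}$ for real $x$. Lagrange interpolation and (3.5) give
$$\Big|\frac{\bar P(\mathrm iy)}{P_0(\mathrm iy)}\Big|=\Big|1+\sum_j\frac{\bar P(\lambda_j)}{P_0'(\lambda_j)(\mathrm iy-\lambda_j)}\Big|\le e^{C\kappa}.$$
Fix any eight scales $y\in[r,\sqrt n/8]$. For large $C_1$, with probability at least $3/4$ we thus have (3.5) and, at all eight scales,
$$\rho(y)/5\le h(y)\le3\rho(y). \tag{3.7}$$

*Step 3: existence of eigenvalues.* There is an absolute $\alpha\ge2$ such that (3.7) at $y,2y,\alpha y,\alpha^2y$ forces some $|\lambda_j|$ to lie in $[y,\alpha^2y]$. Suppose that none does. For $y'\ge y$,
$$h(y')-h(y)=\frac12\sum_j\log\frac{y'^2+\lambda_j^2}{y^2+\lambda_j^2},$$
and all terms are nonnegative. Taking $y'=2y$ shows that at most $C\rho(y)$ eigenvalues lie in $(-y,y)$. Taking $y'=\alpha^2y$ shows that
$$\sum_{|\lambda_j|>\alpha^2y}y^2/\lambda_j^2\le C\alpha^{-4/3}\rho(y).$$
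Consequently
$$(\alpha^{4/3}/5-3)\rho(y)\le h(\alpha y)-h(y)\le C(\log\alpha+\alpha^{2/3})\rho(y).$$
This is false for large $\alpha$.

*Step 4: the size of $\phi_0$.* Let $q^2\le n/8$, write $2|q|/\sqrt n=\sin\vartheta$ with $0\le\vartheta\le\pi/4$, and put $R=n^{-1}\{(n+q^2+\sigma)^2-4nq^2\}^{1/2}$. We use $\sqrt{R^2+\sin^2\vartheta}\ge R\cos\vartheta+\sin^2\vartheta$ to obtain
$$\begin{aligned}\frac{F_0(q)+q^2}n-\log n&\le\sup_{R>0}\Big\{\log R+1-\sqrt{R^2+\sin^2\vartheta}+\tfrac12\sin^2\vartheta\Big\}\\&\le-\log\cos\vartheta-\tfrac12\sin^2\vartheta\le\frac{8q^4}{n^2}.\end{aligned}$$
Also $F_0(q)+q^2$ is even and convex, with minimum $n\log n$ at zero. For $0<x\le\sqrt n/8$, compare the minimizer $q_0(x)$ with $q=\frac12(nx)^{1/3}$. This gives
$$-2xq_0(x)\le8q^4/n-2xq=-\tfrac12x(nx)^{1/3}.$$
Together with oddness and (2.3), it follows that
$$\tfrac14(n|x|)^{1/3}\le|\phi_0(x)|\le C(n|x|)^{1/3},\qquad|x|\le\sqrt n/8. \tag{3.8}$$

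*Step 5: choice of the pair.* Apply Step 3 with $y=r$ and $y=\alpha'r$, where $\alpha'>\alpha^2$. Let $i$ and $j$ be the least indices with
$$r\le|\lambda_i|\le\alpha^2r,\qquad\alpha'r\le|\lambda_j|\le\alpha^2\alpha'r,$$
and take $(i,j)=(1,2)$ if either does not exist. Note that $(nr)^{1/3}=w/r=(nw)^{1/4}\ge(n\kappa)^{1/4}$. By (3.5) and (3.8),
$$|b_i|\le C\alpha^{2/3}\,\frac wr,\qquad\Big(\frac{\alpha'^{1/3}}4-C\Big)\frac wr\le|b_j|\le C(\alpha^2\alpha')^{1/3}\,\frac wr .$$
A sufficiently large absolute $\alpha'$ gives the required inequalities. The constants $\alpha$ and $\alpha'$ do not depend on $c_1$ or $C_1$, so the choices are consistent. ■

## References

[1] P. Biane, On the free convolution with a semi-circular distribution, Indiana Univ. Math. J. 46 (1997) 705–718.

[2] E. Brézin, S. Hikami, Universal singularity at the closure of a gap in a random matrix theory, Phys. Rev. E 57 (1998) 4140–4149.

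[3] E. Brézin, S. Hikami, Characteristic polynomials of real symmetric random matrices, Comm. Math. Phys. 223 (2001) 363–382.

[4] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters, Rotational invariant estimator for general noisy matrices, IEEE Trans. Inform. Theory 62 (2016) 7475–7490.

[5] Y. Choi, J. Taylor, R. Tibshirani, Selecting the number of principal components: estimation of the true rank of a noisy matrix, Ann. Statist. 45 (2017) 2590–2617.

[6] G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev, Gaussian fluctuations in the equipartition principle for Wigner matrices, Forum Math. Sigma 11 (2023) e74.

[7] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[8] X. Ding, High dimensional deformed rectangular matrices with applications in matrix denoising, Bernoulli 26 (2020) 387–417.

[9] A. Edelman, E. Kostlan, M. Shub, How many eigenvalues of a random matrix are real? J. Amer. Math. Soc. 7 (1994) 247–267.

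[10] B. Efron, C. Morris, Empirical Bayes on vector observations: an extension of Stein's method, Biometrika 59 (1972) 335–347.

[11] M. Gavish, D.L. Donoho, Optimal shrinkage of singular values, IEEE Trans. Inform. Theory 63 (2017) 2137–2152.

[12] Z. Lin, G. Pan, Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators, arXiv:2404.18173.

[13] T. Matsuda, Adapting to general quadratic loss via singular value shrinkage, arXiv:2205.13840.

[14] F. Pourkamali, N. Macris, Rectangular rotational invariant estimator for high-rank matrix estimation, arXiv:2403.04615.

[15] A.A. Shabalin, A.B. Nobel, Reconstruction of a low-rank matrix in the presence of Gaussian noise, J. Multivariate Anal. 118 (2013) 67–76.

[16] Y. Sheena, A. Takemura, Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss, J. Multivariate Anal. 41 (1992) 117–131.

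[17] C. Stein, Estimation of the mean of a multivariate normal distribution, in: Proc. Prague Symp. Asymptotic Statistics, 1974, pp. 345–381.

[18] E. Troiani, V. Erba, F. Krzakala, A. Maillard, L. Zdeborová, Optimal denoising of rotationally invariant rectangular matrices, arXiv:2203.07752.

[19] H. Tsukuma, Admissibility and minimaxity of Bayes estimators for a normal mean matrix, J. Multivariate Anal. 99 (2008) 2251–2264.
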